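# Universal Rates for Random Restarts of Gradient Flow on Smooth Random Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multistart Methods, Basins of Attraction, Random Fields, Smoothed Analysis, Parallelization.

**AMS Subject Classification:** 65K10, 90C26, 60G60.

## Abstract

Gradient flow is started from $n$ independent uniform points of the $d$-dimensional torus. The objective is a smooth random function satisfying mild moment and nondegeneracy conditions. We show that in every fixed dimension $d\ge2$ the global minimum is missed with probability $n^{-7+o(1)}$ and the mean error is $n^{-9+o(1)}$. For $d=1$ the exact orders are $n^{-14}$ and $n^{-20}$. The constants depend on the ensemble, but the exponents do not.

The upper bounds start from a deterministic inequality: under a $C^4$ bound, the basin of a global minimizer has volume at least a constant times the square root of its Hessian determinant. It also follows that, after a random trigonometric perturbation of size $\sigma$ of any function in the unit ball of $C^4$, an average of $O(\sigma^{-d/2})$ starts finds the exact global minimum of the perturbed function. This order is attained.

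## 1. Introduction

A random restart method draws a point, descends from it, and repeats. For a given objective $f$ its success is governed by the volume $\theta(f)$ of the set of points from which descent reaches a global minimum, since $n$ uniform starts all fail with probability $(1-\theta)^n$.

Hu, Shonkwiler and Spruill (1994) pointed out that $f$ is unknown in advance, and they treated $\theta$ as random. They showed that the averaged failure probability is geometric if $\theta$ is bounded away from zero. It is $n^{-(1+\alpha)+o(1)}$ if the density of $\theta$ behaves like $\theta^\alpha$ at the origin. That density was an assumption. Which regime actually occurs, and with what $\alpha$, was left undetermined. Here we derive the lower tail of $\theta$ from the law of the objective.

There are four findings.

First, a global minimizer of a $C^4$ function has a basin of volume at least a constant times the square root of its Hessian determinant. The constant depends only on the dimension and the $C^4$ norm.

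Second, over the unit ball of $C^4$, the worst-case mean number of starts after a random trigonometric perturbation of size $\sigma$ has exact order $\sigma^{-d/2}$.

Third, for the smooth ensembles of Condition (B) below, the geometric regime never occurs, and the exponents are universal. The failure probability and mean error have exponents 14 and 20 in one dimension, and **7 and 9 in every higher dimension**. In the sense of distribution functions, $\alpha$ is 13 or 6.

Fourth, in these ensembles $m$ independent processors give a speedup of $m^{7+o(1)}$ when $d\ge2$, measured in failed rounds. If the ensemble is also translation invariant, no starting points chosen in advance have better exponents than uniform ones.

Throughout, the local method is exact gradient flow, the domain has no boundary, and we count descents rather than gradient evaluations. The constants depend on $d$, so the results do not make high-dimensional problems easy. For $d\ge2$ our ensemble lower bounds lose an arbitrarily small power of $n$, which we have not been able to remove.

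The earlier guarantees known to us take basin sizes, or a prior on them, as given; see Boender and Rinnooy Kan (1987) and Chen (2018). Kontoyiannis and Meyn (2026) analyze restarted Langevin search in terms of the barriers of a fixed objective. Wu, Kim, Garnett and Gardner (2023) examine restarts on Gaussian sample paths numerically. Smoothed analysis is due to Spielman and Teng (2004). Cortild and Cartis (2026) apply it to continuous optimization under convexity, gradient domination and related conditions. Bégout, Bolte, Mariotti and Silva (2026) describe how volume concentrates in the valley of a fixed nondegenerate minimum, whereas we need estimates that remain uniform as the minimum degenerates.

Several ideas are borrowed. That competing singularities select universal tail exponents goes back to Berry (1977). E, Khanin, Mazel and Sinai (1997) obtained such an exponent from degenerate global minimizers in Burgers turbulence. Derivative bounds for nonnegative $C^4$ functions are familiar from Fefferman and Phong (1978). We also use the Lyapunov–Perron integral equation, a cone condition as in Mallet-Paret and Sell (1988), and a Kac–Rice formula (Azaïs and Wschebor, 2009).

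We now fix terminology. Let $D=\mathbb R^d/\mathbb Z^d$, and let $\|f\|_k$ be the largest supremum norm of the derivatives of $f$ of orders $0,\dots,k$. The *basin* of a point is the set of starts from which the flow $\dot x=-\nabla f(x)$ converges to it. The *min-bin* is the union of the basins of the global minimizers, and $\theta$ is its volume.

Our random functions almost surely have only nondegenerate critical points, so the trajectory from each $x$ has a limit $G(x)$. Let $X_1,X_2,\dots$ be uniform on $D$, independent of each other and of $f$. The *minimization epoch* $E$ is the number of starts preceding the first one in the min-bin. Thus $\mathbb P[E\ge n]$ is the probability that $n$ starts fail. The error after $n$ starts is
$$\Delta_n=\min_{i\le n}f(G(X_i))-\min f .$$

The longer proofs are collected in the appendix.

## 2. The Size of the Min-bin

The usual way to bound a basin from below is to inscribe a ball in it. The radius is dictated by the least eigenvalue of the Hessian, so a single flat direction is paid for $d$ times. In the following bound each direction is paid for once.

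**Theorem 2.1.** *Let $\|f\|_4\le K$ and let $x^*$ be a global minimizer of $f$. The basin of $x^*$ has volume at least*
$$c_d\sqrt{\det\big(D^2f(x^*)/K\big)},$$
*where $c_d>0$ depends only on $d$.*

**Example 2.1.** Let $1/\ell$ be an integer and put
$$g_\ell(x)=c\,\ell^4\sum_{i=1}^d\big(1-\cos(2\pi x_i/\ell)\big),$$
with $c$ so small that $\|g_\ell\|_4\le1$ for all such $\ell$. Each minimizer has a basin of volume $\ell^d$ and Hessian determinant of order $\ell^{2d}$. The square root therefore cannot be replaced by a smaller power.

Global minimality enters through the inequality $D^2f\ge-\sqrt{K(f-\min f)}\,I$. It prevents trajectories that descend quickly enough from separating. The proof constructs many such trajectories by prescribing each coordinate at its own relaxation time.

## 3. Analysis of a Perturbed Function

Let $V$ be the space of real trigonometric polynomials on $D$ of degree at most three in each variable, with the $L^2$ norm $|\cdot|$. It is translation invariant. By Hermite interpolation in each variable, it contains a function with any prescribed derivatives through order five at a given point.

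Call a random element $\xi$ of $V$ a *regular perturbation* if it has a continuous positive density $\varphi$ with $\varphi(\xi)=O(|\xi|^{-q})$ for every $q$. Any nondegenerate Gaussian law on $V$ qualifies.

**Theorem 3.1.** *Let $\xi$ be a regular perturbation. There are $c,C>0$, depending only on $d$ and $\varphi$, such that the following hold for $0<\sigma\le1$ and $f=g+\sigma\xi$.*

*(i) For every $g$ with $\|g\|_4\le1$,*
$$\mathbb E[\theta^{-2}]\le C\sigma^{-d},\qquad \mathbb E[E+1]=\mathbb E[\theta^{-1}]\le C\sigma^{-d/2}.$$

*(ii) For some smooth $g$ with $\|g\|_4\le1$, one has $\mathbb E[E+1]\ge c\,\sigma^{-d/2}$.*

No assumption is made on the number or separation of the local minima of $g$.

## 4. Ensemble Analysis

**Condition (B).** $f=g+\xi$, where $\xi$ is a regular perturbation and $g$ is an independent $C^\infty$ random function such that $\|g\|_6$ has finite moments of all orders.

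The function $g$ may be deterministic. The condition also covers every smooth stationary Gaussian field on $D$ whose Fourier coefficients all have positive variance, such as the field with the periodized squared-exponential covariance. Our main result is the following.

**Theorem 4.1.** *Assume (B). If $d=1$, then for all $n\ge1$*
$$cn^{-14}\le\mathbb P[E\ge n]\le Cn^{-14},\qquad cn^{-20}\le\mathbb E[\Delta_n]\le Cn^{-20}.$$
*If $d\ge2$, then for every $\kappa>0$ and all $n\ge1$*
$$c_\kappa n^{-7-\kappa}\le\mathbb P[E\ge n]\le Cn^{-7},\qquad c_\kappa n^{-9-\kappa}\le\mathbb E[\Delta_n]\le Cn^{-9}.$$
*The constants are positive and depend on $d$ and the law of $f$.*

The lower bounds come from a statement about the objective alone. Let $\Gamma$ be the gap between the two lowest distinct critical values of $f$, and let $A_n$ be the event $\theta\le1/(2n)$.

**Theorem 4.2.** *Assume (B), and let $n$ be large. If $d=1$, then*
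$$\mathbb P[A_n]\ge cn^{-14},\qquad \mathbb E[\Gamma 1_{A_n}]\ge cn^{-20}.$$
*If $d\ge2$ and $\kappa>0$, then*
$$\mathbb P[A_n]\ge c_\kappa n^{-7-\kappa},\qquad \mathbb E[\Gamma 1_{A_n}]\ge c_\kappa n^{-9-\kappa}.$$

On $A_n$ all $n$ starts fail with conditional probability at least $1/2$, and then $\Delta_n\ge\Gamma$. This gives the lower bounds of Theorem 4.1 for large $n$, and by monotonicity for all $n$. It also gives $\mathbb P[A_n]\le2\,\mathbb P[E\ge n]$. Hence, as $t\to0$, the probability $\mathbb P[\theta\le t]$ has order $t^{14}$ when $d=1$ and equals $t^{7+o(1)}$ when $d\ge2$.

The exponents arise from clusters of critical points of diameter $\varepsilon$ around the global minimizer. In the notation of Arnold, Gusein-Zade and Varchenko (1985), these clusters unfold the singularities $A_5$ and $X_9$.

| | Cluster | Probability | Size of $\theta$ | Size of $\Gamma$ |
|---|---|---|---|---|
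| $d=1$ | sextic in one variable | $\varepsilon^{14}$ | $\varepsilon$ | $\varepsilon^6$ |
| $d\ge2$ | quartic in two variables | $\varepsilon^{14}$ | at most $\varepsilon^{2-\kappa}$ | $\varepsilon^4$ |

*Table 1*

Setting $\theta\approx1/n$ gives the stated rates. The proof must show that a planar quartic can hide its global minimum this well, and that no other degeneration, on any combination of scales, does better.

## 5. Parallel Speedup and Choice of Restart Points

Let $m$ processors restart independently in rounds, and let $E_m$ count the rounds preceding the first success. Hu, Shonkwiler and Spruill measure speedup by $\mathbb E[E]/\mathbb E[E_m]$. For a fixed objective this grows exponentially in $m$. Averaging both expectations over the ensemble gives a power law.

**Corollary 5.1.** *Under (B) the speedup has exact order $m^{14}$ if $d=1$, and is $m^{7+o(1)}$ if $d\ge2$.*

*Proof.* We have $\mathbb E[E_m]=\sum_{j\ge1}\mathbb P[E\ge jm]$. Apply Theorem 4.1. $\square$

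**Corollary 5.2.** *Assume (B), and suppose the law of $f$ is translation invariant. For large $n$, the lower bounds of Theorem 4.1 hold for any $n$ starting points chosen independently of $f$, whether deterministic or random.*

*Proof.* Translating $f$ by an independent uniform vector changes neither its law nor $\theta$ nor $\Gamma$. Given $f$, each start now lies in the min-bin with probability $\theta$. On $A_n$ all of them therefore miss it with probability at least $1/2$. Apply Theorem 4.2. $\square$

## 6. Appendix of Proofs

### 6.1 Descent near a global minimum

In this subsection $f$ is regarded as a periodic function on $\mathbb R^d$. We subtract its minimum, divide by a constant and move the coordinates rigidly. None of these operations changes the volume of a basin. We may thus assume that the derivatives of orders 2, 3 and 4 have norm at most 1, and that
$$f\ge0=f(0),\qquad D^2f(0)=\operatorname{diag}(\lambda_k),\qquad\lambda_k=\varepsilon_k^2,\qquad0<\varepsilon_1\le\dots\le\varepsilon_d\le1 .$$
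Write $|x|_H^2=\sum\lambda_kx_k^2$. Subscripts on $f$ denote partial derivatives at 0. Constants depend only on $d$.

**Lemma 6.1.** *One has $D^2f(x)\ge-\sqrt{f(x)}\,I$ everywhere, and $|f_{ijk}|\le C\varepsilon_k$ for $i,j\le k$. Moreover,*
$$f(x)\le C(|x|_H^2+|x|^4),\qquad|x|_H^2\le C(f(x)+|x|^4),\tag{6.1}$$
$$|\partial_kf(x)-\lambda_kx_k|\le C(\varepsilon_k|x|^2+|x|_H|x|+|x|^3),\tag{6.2}$$
$$\big|D^2f(x)(y,y)-|y|_H^2\big|\le C\big(|x|\,|y|_H|y|+(|x|_H+|x|^2)|y|^2\big).\tag{6.3}$$
*A ball $|x|\le c\varepsilon_1$ lies in the basin of 0.*

*Proof.* For a unit vector $e$,
$$0\le f(x+se)+f(x-se)\le2f(x)+s^2D^2f(x)(e,e)+s^4/12 .$$
Optimizing over $s$ proves the first claim.

If $x$ lies in the span of the first $k$ axes and $|x|=\varepsilon_k$, then
$$0\le f(\pm x)\le\varepsilon_k^4/2\pm D^3f(0)(x,x,x)/6+\varepsilon_k^4/24 .$$
Polarization proves the second claim. Taylor's formula now gives (6.1)–(6.3).

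By (6.2), $x\cdot\nabla f\ge|x|_H^2-C(|x|_H|x|^2+|x|^4)$. On the ball $|x|\le c\varepsilon_1$ we have $|x|^2\le c|x|_H$, so this is at least $|x|_H^2/2$ for small $c$. $\square$

**Lemma 6.2.** *Fix a sufficiently small $a>0$, depending on $d$. Let $\varepsilon_1\le\eta\le1$, $r_k=\max(\varepsilon_k,\eta)$ and $T=\eta^{-2}$. For either sign, there is a set of starts in $|x|<1/2$, of volume at least $c\,r_1\cdots r_d$, whose trajectories satisfy*
$$a^2\eta/2\le\pm x_1(T)\le a^2\eta,\qquad|x_k(T)|\le a\eta^2/r_k\ \ (1\le k\le d),\qquad f(x(T))\le\eta^4 .$$

*Proof.* Put $T_k=r_k^{-2}\le T$ and
$$\rho(t)=\max_j\frac{r_j}{1+r_j^2t}.$$
The function $\rho$ decreases and $t\rho(t)$ increases. Since $\rho(t)\le1/(2\sqrt t)$, we have $\rho(T_k)=r_k/2$. Bounding the maximum by a sum gives
$$\int_0^\infty\rho^2\le d,\qquad\int_t^\infty\rho^3\le d\rho(t).$$

Let $\mathcal X$ be the closed convex set of continuous paths on $[0,T]$ satisfying
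$$|x_k(t)|\le a\min\big(\rho(t),\rho(t)^2/r_k\big)\qquad\text{for all }k .$$
Along such a path $|x|\le Ca\rho$ and $|x|_H\le Ca\rho^2$. Writing $N_k=\partial_kf-\lambda_kx_k$, we obtain from (6.1) and (6.2)
$$f\le Ca^2\rho^4,\qquad|N_k|\le Ca^2(r_k\rho^2+\rho^3).$$

Let $\mathcal B$ be the box defined by $a^2\eta/2\le\pm u_1\le a^2\eta$ and $|u_k|\le a^2r_k$ for $k\ge2$. For $u\in\mathcal B$ define
$$(\mathcal Tx)_k(t)=e^{-\lambda_k(t-T_k)}u_k-\int_{T_k}^te^{-\lambda_k(t-s)}N_k(x(s))\,ds .$$

Suppose $t\le T_k$. The exponentials are at most $e$, and $r_k\le2\rho(s)$ for $s\le T_k$. Hence
$$|(\mathcal Tx)_k(t)|\le Ca^2\Big(r_k+\int_t^\infty\rho^3\Big)\le Ca^2\rho(t)\le Ca^2\min(\rho,\rho^2/r_k).$$

Suppose $T_k<t\le T$. Then $r_k>\eta$, so $\lambda_k=r_k^2$. For $T_k\le s\le t$ we have $\rho(s)\le r_k/2$ and
$$\rho(s)\le(t/s)\rho(t)\le(1+\lambda_k(t-s))\rho(t).$$
The integral is therefore at most $Ca^2\rho(t)^2/r_k$. So is the first term, because $\rho(t)\ge r_k/(2\lambda_kt)$. In this range $\rho^2/r_k\le\rho$.

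For small $a$, then, $\mathcal T$ maps $\mathcal X$ continuously into an equicontinuous subset of itself. Schauder's theorem provides a fixed point. It is a trajectory in $\mathcal X$ with $x_k(T_k)=u_k$ for every $k$.

Let $\Psi$ send a starting point to $(x_k(T_k))_k$. Let $Z$ be the compact set of starts whose trajectory lies in $\mathcal X$ and whose image under $\Psi$ lies in $\mathcal B$. We have shown that $\Psi(Z)=\mathcal B$.

By Lemma 6.1, at points of $Z$ the derivative of the flow up to time $T$ has norm at most
$$\exp\int_0^T\sqrt{f(x(t))}\,dt\le e^{Ca}\le2 .$$
Every row of $D\Psi$ thus has length at most 2 on $Z$. Hadamard's inequality and the area formula give $\operatorname{vol}\mathcal B\le2^d\operatorname{vol}Z$. The remaining assertions follow from $\rho(0)\le1$ and $\rho(T)=\eta/2$. $\square$

**Proof of Theorem 2.1.** There is nothing to prove if the Hessian is singular. Otherwise take $\eta=\varepsilon_1$ in Lemma 6.2. For small $a$, the point $x(T)$ lies in the ball of Lemma 6.1. $\square$

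The flattest direction requires a finer estimate. Assume from now on that the derivatives of orders 5 and 6 also have norm at most 1. If $d=1$, put $Q=f$ and $c_1=1/4$.

If $d\ge2$, write $x=(x_1,x_\perp)$ and consider the convex set
$$U=\{|x|\le c_0\varepsilon_2,\ |x|_H\le c_0\varepsilon_2^2\}.$$
For small $c_0$, (6.3) shows that on $U$
$$D^2f(y,y)\ge\tfrac12\lambda_2|y|^2\ \text{ when }y_1=0,\qquad\quad\partial_1^2f\le\tfrac14\lambda_2\ \text{ when }\varepsilon_1\le\varepsilon_2/4.\tag{6.4}$$
Define
$$F(s,z)=\varepsilon_2^{-4}f\big(\varepsilon_2s,\ (\varepsilon_2^2z_k/\varepsilon_k)_{k\ge2}\big).$$
Its Hessian at 0 is $\operatorname{diag}(\lambda_1/\lambda_2,I)$. Its third derivatives at 0 are bounded, by Lemma 6.1, and its derivatives of orders 4 to 6 are bounded everywhere.

The implicit function theorem therefore solves $F_z(s,z(s))=0$ on a fixed interval $|s|\le c_1$, with $z(0)=z'(0)=0$ and uniform $C^5$ bounds. Let $p(s)$ be the corresponding point in the original coordinates. Then $p_1(s)=\varepsilon_2s$ and $|p_\perp(s)|\le C\varepsilon_2s^2$. For small $c_1$ we have $p(s)\in U$. By (6.4), $p(s)$ is the only point of $U$ with this first coordinate at which $\nabla_\perp f=0$.

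Put $Q(s)=F(s,z(s))\ge0$. Since $Q'=F_s(s,z(s))$, the function $Q$ has uniform $C^6$ bounds. Expansion at 0 gives
$$Q''(0)=\frac{\lambda_1}{\lambda_2},\qquad Q'''(0)=\frac{f_{111}}{\varepsilon_2},\qquad Q^{(4)}(0)=f_{1111}-3\sum_{k\ge2}\frac{f_{11k}^2}{\lambda_k}.\tag{6.5}$$

In every dimension, let $\delta$ be the largest $t\le c_1$ for which $Q'$ has no zero on at least one of the intervals $(0,t)$ and $(-t,0)$.

**Lemma 6.3.** *If $d=1$, then $\theta\ge\delta$. If $d\ge2$, then $\theta\ge c\,\delta\varepsilon_2^2\varepsilon_3\cdots\varepsilon_d$.*

*Proof.* The first claim is immediate. For the second, reflect $x_1$ if necessary so that $Q'>0$ on $(0,\delta)$. Put $\eta=c_2\delta\varepsilon_2$ with $c_2$ small. If $\eta<\varepsilon_1$, Theorem 2.1 suffices. Otherwise both parts of (6.4) apply.

Let $p=p(c_2\delta)$. Then $p_1=\eta$, and $\nabla f(p)$ points along the positive first axis. Set
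$$\Omega=\{|x_\perp|<x_1,\ \ |x_\perp-p_\perp|<\eta-x_1,\ \ f(x)\le\eta^4\}.$$
For small $c_2$, (6.1) gives $\overline\Omega\subset U$. The points $x(T)$ of Lemma 6.2, taken with the plus sign, lie in $\Omega$, since both $|x_\perp(T)|$ and $|p_\perp|$ are at most $Cc_2\eta$.

We claim that $\Omega$ is forward invariant. For $y=0$ or $y=p$, put $w=x(t)-y$ and $S=w_1^2-|w_\perp|^2$. Let $\bar H$ be the average Hessian on the segment from $y$ to $x(t)$. Then $\dot w=-\bar Hw-\nabla f(y)$. The mixed terms cancel by symmetry of $\bar H$, so while $x(t)\in\Omega$,
$$\dot S=-2\bar H_{11}w_1^2+2\bar H(w_\perp,w_\perp)-2w_1\partial_1f(y)\ge-\lambda_2S .$$
Here we used (6.4) and $w_1\partial_1f(y)\le0$. Thus $S$ stays positive for both choices of $y$. Since $f$ decreases, the claim follows.

Every limit point of a trajectory in $\Omega$ is a critical point in $\overline\Omega$. It is therefore some $p(s)$ with $0\le s<\delta$ and $Q'(s)=0$, which forces $s=0$. So $\Omega$ lies in the basin of 0, and Lemma 6.2 gives $\theta\ge c\eta\varepsilon_2\cdots\varepsilon_d$. $\square$

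**Lemma 6.4.** *One has $|Q^{(j)}(0)|\le C\delta^{6-j}$ for $2\le j\le5$.*

*Proof.* Put $M=\max_{2\le j\le5}|Q^{(j)}(0)|\delta^j$, and suppose that $M/\delta^6\to\infty$ along some sequence of functions. Then $\delta\to0$. A subsequence of $Q(\delta s)/M$ converges locally, with its derivatives, to a nonzero polynomial $P$ of degree at most five. This polynomial is nonnegative on $\mathbb R$, so its degree is at most four. Also $P(0)=0$.

Once $\delta<c_1$, the derivative $Q'$ vanishes at 0 and on both sides of 0 within distance $\delta$. One of these zeros is at distance exactly $\delta$. Using Rolle's theorem if zeros merge, we get
$$P'(s)=\beta s(s+s_1)(s-s_2),\qquad\beta>0,\quad s_1,s_2\ge0,\quad\max(s_1,s_2)=1 .$$
If $s_2=1$, then $P(1)<0$. If $s_1=1$, then $P(-1)<0$. Either is a contradiction. $\square$

### 6.2 Averaging over the objective

Let $V_0=\{\zeta\in V:\nabla\zeta(0)=0\}$, and fix $g\in C^2(D)$. Choose $v_x\in V_0^\perp$ with $\nabla v_x(0)=-\nabla g(x)$, and put
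$$\xi_{x,\zeta}=(\zeta+v_x)(\cdot-x),\qquad f_{x,\zeta}=g+\xi_{x,\zeta}.$$
As $\zeta$ ranges over $V_0$, these are exactly the functions in $g+V$ having a critical point at $x$.

**Lemma 6.5.** *If $\xi$ has a density $\varphi$, then $f=g+\xi$ almost surely has only nondegenerate critical points. For every measurable $\Phi\ge0$,*
$$\mathbb E\sum_{\nabla f(x)=0}\Phi(x,f)=c\int_D\int_{V_0}\Phi(x,f_{x,\zeta})\,|\det D^2f_{x,\zeta}(x)|\,\varphi(\xi_{x,\zeta})\,d\zeta\,dx,$$
*where $c$ depends only on $d$.*

*Proof.* Differentiate $(x,\zeta)\mapsto\xi_{x,\zeta}$ and translate back by $x$, which is an isometry of $V$. The resulting linear map is the identity on $V_0$. Identify $V/V_0$ with $\mathbb R^d$ through the gradient at 0. The induced map on the $x$ directions is then $-D^2f_{x,\zeta}(x)$. The Jacobian is thus $c|\det D^2f_{x,\zeta}(x)|$. Apply the area formula and Sard's theorem. $\square$

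**Proof of Theorem 3.1.** Theorem 2.1 gives
$$\theta^{-2}\le C(1+\|\xi\|_4)^d\sum_{\nabla f(x)=0}|\det D^2f(x)|^{-1}.$$
Apply Lemma 6.5 with the density of $\sigma\xi$. The determinants cancel. The function $(1+\|\xi\|_4)^d\varphi(\xi)$ has uniformly bounded integrals over affine subspaces, and $V_0$ has codimension $d$. Rescaling gives $\mathbb E[\theta^{-2}]\le C\sigma^{-d}$. The Cauchy–Schwarz inequality completes (i).

For (ii) we may assume that $\sigma$ is small. Take $g=g_\ell$ from Example 2.1, with $M\sqrt\sigma\le\ell\le2M\sqrt\sigma$ and $M$ a large constant.

With a fixed positive probability, $\xi$ is close to $\sum(1-\cos2\pi x_i)$. It then has a minimizer $x_0$ such that $\xi(x)-\xi(x_0)$ is comparable to $|x-x_0|^2$ and $|\nabla\xi(x)|\le C|x-x_0|$. Comparison with the zero of $g_\ell$ nearest to $x_0$ shows that all global minimizers of $f$ lie within $C\ell$ of $x_0$. Here $C$ does not depend on $M$.

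Enclose these minimizers in a box of side at most $C\ell$, with upper faces at coordinates in $\ell(\mathbb Z+\frac34)$ and lower faces at coordinates in $\ell(\mathbb Z+\frac14)$. On each face the outward component of $-\nabla g_\ell$ is $2\pi c\ell^3$, whereas $|\sigma\nabla\xi|\le C\sigma\ell$. For large $M$ no trajectory enters the box. Hence $\theta\le C\ell^d$ on this event. $\square$

**Proof of the upper bounds in Theorem 4.1.** Let $K(f)$ be the least power of two with $K(f)\ge1+\|f\|_6$. By a *jet* we mean a list of derivatives of orders 2 through 5, and $H$ denotes its second-order part. For every Borel set $\mathcal A$ of jets and every $q$,
$$\mathbb P\big[K(f)=K,\ f/K\text{ has a critical point with jet in }\mathcal A\big]\le C_qK^{-q}\int_{\mathcal A}|\det H|.\tag{6.6}$$

To see this, note that $K/2\le(1+\|g\|_6)(1+C|\xi|)$ when $K(f)=K$. Therefore, for any $q'$,
$$\varphi(\xi)\le C_{q'}(1+\|g\|_6)^{q'}K^{-q'}(1+|\xi|)^{-\dim V-1}.$$
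In Lemma 6.5 the jet at $x$ is an affine function of $\zeta$, whose linear part is onto and independent of $x$. Integrate out the remaining coordinates, then average over $g$. Rescaling the jet by $K$ costs only a fixed power of $K$. This proves (6.6).

Apply §6.1 to $f/K$ at a global minimizer. Suppose first that $d\ge2$. Classify $f$ by $K$ and by numbers $b,e_2,\dots,e_d\in\{1,\frac12,\frac14,\dots\}$ with
$$b/2<\delta\le b,\qquad e_k/2<\varepsilon_k\le e_k .$$
In terms of the ordered eigenvalues and the eigenbasis $O$, the Weyl integration formula gives
$$|\det H|\,dH=c\prod_k\lambda_k\prod_{i<k}(\lambda_k-\lambda_i)\,d\lambda\,dO\le c\prod_k\lambda_k^k\,d\lambda\,dO .$$
Lebesgue measure on the higher derivatives is rotation invariant. By Lemmas 6.1 and 6.4 and (6.5), the integral in (6.6) is bounded by a constant times the product of the following factors.

- The bound $\lambda_1\le Cb^4e_2^2$ contributes $b^8e_2^4$.
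- For each $k\ge2$, the bound $\lambda_k\le e_k^2$ contributes $e_k^{2k+2}$.
- The bound $|f_{111}|\le Cb^3e_2$ contributes $b^3e_2$.
- For each $k\ge2$, the third derivatives with largest index $k$ contribute $e_k^{k(k+1)/2}$.
- Given the lower derivatives, $f_{1111}$ lies in an interval of length $Cb^2$, which contributes $b^2$.

The exponent of $e_2$ is $4+6+1+3=14$. For $k\ge3$ the exponent of $e_k$ is at least 14. Writing $\Pi=e_3\cdots e_d$, we find that each class has probability at most
$$C_qK^{-q}\,b^{13}e_2^{14}\,\Pi^{14}.\tag{6.7}$$
On the class, $\theta\ge cbe_2^2\Pi$ by Lemma 6.3.

For dyadic $e$ and $s>0$ one has $\sum_e e^{2s}\exp(-Me^2)\le C_sM^{-s}$. Summing first over $e_2$ gives
$$\mathbb P[E\ge n]\le C\sum K^{-q}b^{13}e_2^{14}\Pi^{14}\exp(-cnbe_2^2\Pi)\le Cn^{-7}\sum K^{-q}b^6\Pi^7\le Cn^{-7}.$$

For the error, apply Lemma 6.2 with $\eta=2^j\varepsilon_2\le1$. It gives
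$$\mathbb P[\Delta_n/K>\eta^4\mid f]\le\exp(-cn\eta^2\Pi).$$
Errors up to $K\varepsilon_2^4$ are controlled by the failure probability, and $\Delta_n\le2K$ always. Hence
$$\mathbb E[\Delta_n\mid f]\le CK\sum_{j\ge0}16^je_2^4\exp(-cn4^jbe_2^2\Pi).$$
Multiplying by (6.7) and summing first over $e_2$, we obtain
$$\mathbb E[\Delta_n]\le Cn^{-9}\sum K^{1-q}4^{-7j}b^4\Pi^5\le Cn^{-9}.$$

Now let $d=1$. By Lemma 6.4 and (6.6), the class $(K,b)$ has probability at most
$$C_qK^{-q}b^{8+3+2+1}=C_qK^{-q}b^{14}.$$
Since $\theta\ge b/2$, summation gives $\mathbb P[E\ge n]\le Cn^{-14}$. For $\delta\le\eta\le1$, Lemma 6.4 also shows that the normalized function is at most $C\eta^6$ on $[0,\eta]$. Consequently
$$\mathbb E[\Delta_n\mid f]\le CK\sum_{j\ge0}(2^jb)^6\exp(-n2^jb/2).$$
Summing over $b$, $j$ and $K$ gives $\mathbb E[\Delta_n]\le Cn^{-20}$. $\square$

### 6.3 Objectives with a small min-bin

The next lemma uses the classical device of perturbing the square of a conic. The resulting basin reaches infinity only through thin strips.

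**Lemma 6.6.** *For each $\kappa\in(0,1)$ there are a quartic polynomial $P$ on $\mathbb R^2$ and constants $c,C,\gamma_0>0$ with the following properties. First, $P(0)=0$ and $P(s)\ge c(|s|^2+|s|^4)$. Second, suppose $R\ge1$ and a $C^1$ vector field $Y$ on $|s|\le R$ satisfies*
$$|Y+\nabla P|\le\gamma_0(1+|s|)^3,\qquad|\operatorname{div}Y+\Delta P|\le\gamma_0(1+|s|)^2 .$$
*Then the points whose trajectories remain in this disk and tend to 0 form a set of area at most $CR^\kappa$.*

*Proof.* Write $z=x+y$, $I=x^2-y^2$ and $r^2=x^2+y^2$. Up to a translation and an additive constant, take
$$P=\tfrac12(xy-1)^2+\tau w(z),\qquad w(z)=z(z-2)\big((z-6)^2+1\big).$$
Put $\beta=\kappa/5$ and $R_0^2=22/\beta$. We choose $\tau>0$ small, and then $\gamma_0$ smaller still.

The quartic part of $P$ is positive definite. The minimum of $P$ is negative, so it occurs where $0<z<2$. There $xy\le z^2/4<1$, so a minimizer has $x=y$, and $z$ minimizes
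$$\tfrac12(1-z^2/4)^2+\tau w(z).$$
For small $\tau$ this forces $z$ near 2, where the second derivative is near 1. The second derivative of $P$ with respect to $x-y$ is $(1-xy)/2>0$ at that point. Thus $P$ has a unique nondegenerate global minimizer $m$, near $(1,1)$. Moving $m$ to the origin gives the first property.

For the second property we retain the coordinates $(x,y)$. We may assume $R>R_0+2$.

*Step 1. A trajectory of $Y$ that starts with $|I|\ge21$ and stays in $r\le R_0$ does not tend to $m$.*

For the field $Y_0=-(xy-1)(y,x)$, the quantity $I$ is constant and $(xy-1)^{\textstyle\cdot}=-r^2(xy-1)$. Since $r^2\ge|I|$, we have $|xy-1|\le1/4$ after a time depending only on $R_0$. For small $\tau$ and $\gamma_0$, Gronwall's inequality shows that the trajectory of $Y$ then satisfies $|xy-1|<1/2$ and $|I|>20$.

Within the disk $r\le R_0$, the field $Y$ points into the band $|xy-1|\le1/2$ along its boundary. The band has two components. A trajectory in the component $z<0$ cannot approach $m$.

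In the other component, $|I|=20$ implies $4<z<5$, because $I^2=z^2(z^2-4xy)$. On $[4,5]$ the function $w'$ is convex, with $w'(4)=-2$ and $w'(5)=-14$, so it is negative. Along $-\nabla P$ we have
$$\dot I=-2\tau w'(z)I/z .$$
Hence $|I|$ strictly increases on the boundary $|I|=20$. The same holds along $Y$ if $\gamma_0$ is small. The trajectory therefore stays in $|I|\ge20$, whereas $I(m)=0$.

*Step 2. Behavior in the cone $\mathcal C=\{r\ge R_0,\ |I|\le\beta r^2\}$.*

Along $Y_0$ we have $(r^2)^{\textstyle\cdot}=-r^4+I^2+4xy$ and $\operatorname{div}Y_0=-r^2$. Thus $(\log r^2)^{\textstyle\cdot}\le-(1-\beta/2)r^2$ in $\mathcal C$.

For $r\ge R_0$, the field $Y$ differs from $Y_0$ by at most $C(\tau+\gamma_0)r^3$, and their divergences differ by at most $C(\tau+\gamma_0)r^2$. For small $\tau$ and $\gamma_0$, along $Y$ in $\mathcal C$,
$$(\log r^2)^{\textstyle\cdot}\le-(1-\beta)r^2,\qquad\operatorname{div}Y\ge-(1+\beta)r^2.\tag{6.8}$$
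Also $|I|/r^2$ strictly increases on the sides of $\mathcal C$. Backward trajectories consequently remain in $\mathcal C$ and move outward.

*Step 3. The area.*

Consider a trajectory that starts with $r>R_0$ and tends to $m$. By Step 1, its last visit to the circle $r=R_0$ lies in $\mathcal C$. By Step 2, its entire past lies in $\mathcal C$.

Parametrize the starting points by this point of the circle and the elapsed time $t$. Liouville's formula and (6.8) bound the Jacobian by
$$C\exp\int(1+\beta)r^2\,dt\le C(r/R_0)^{2(1+\beta)/(1-\beta)},$$
and $|dt|\le Cr^{-3}|dr|$. The total area is at most
$$\pi R_0^2+C\int_{R_0}^{R+2}r^{2(1+\beta)/(1-\beta)-3}\,dr\le CR^{4\beta/(1-\beta)}\le CR^\kappa.\qquad\square$$

For $d>2$ we use the standard reduction theorem for center manifolds and their strong stable foliations (Shilnikov, Shilnikov, Turaev and Chua, 1998, Chapter 5), in the following form.

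*Let $W_\mu$ be a smooth finite-dimensional family of vector fields near the origin of $\{(u,v)\}=\mathbb R^2\times\mathbb R^{d-2}$. Suppose $W_\mu(0)=0$ and $DW_{\mu_*}(0)=\operatorname{diag}(0,-I)$. On a fixed neighborhood of 0, and for $\mu$ near $\mu_*$, there is a locally invariant graph $v=h_\mu(u)$ containing all nearby equilibria. There are also coordinates $(\pi_\mu(u,v),\,v-h_\mu(u))$, with $\pi_\mu(u,h_\mu(u))=u$, in which $\pi_\mu$ evolves by the equation*
$$\dot u=W_\mu^{\,u}(u,h_\mu(u)).$$
*The function $h$ is $C^2$ and the coordinate change is $C^1$, jointly with $\mu$.*

**Proof of Theorem 4.2.** Fix $g$; constants may now depend on it. We show that, for $d\ge2$, $\kappa\in(0,1)$ and all small $\varepsilon$,
$$\mathbb P\big[\theta\le C\varepsilon^{2-\kappa},\ \Gamma\ge c\varepsilon^4\ \big|\ g\big]\ge c\varepsilon^{14},\tag{6.9}$$
and that, for $d=1$,
$$\mathbb P\big[\theta\le2\varepsilon,\ \Gamma\ge c\varepsilon^6\ \big|\ g\big]\ge c\varepsilon^{14}.\tag{6.10}$$
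Choose $\varepsilon$ so that the bound on $\theta$ equals $1/(2n)$. Since $\kappa$ is arbitrary, this gives the asserted rates conditionally on $g$. Fatou's lemma then removes the conditioning.

*Parameters.* Let $j_xg$ denote the Taylor terms of degrees 1 through 5 of $g$ at $x$. Choose a linear map $L$ that sends each such polynomial to an element of $V$ with those Taylor terms at 0. The functions in $g+V$ that are critical at $x$ are given by
$$f(x+\cdot)=g(x+\cdot)-Lj_xg+LJ+\omega .$$
Here $J$ is a polynomial with terms of degrees 2 through 5, and $\omega\in V$ has vanishing derivatives of orders 1 through 5 at 0. In Lemma 6.5 we have $d\zeta=c\,dJ\,d\omega$.

Suppose $d\ge2$, and write $z=(u,v)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $P$ be as in Lemma 6.6, with quartic part $P_4$. Define $f_*$ by
$$x=0,\qquad J=J_*=P_4(u)+\tfrac12|v|^2,\qquad\omega=A\psi,\qquad\psi(z)=\sum_i(1-\cos2\pi z_i)^3 .$$

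On the cube $|z_i|\le1/4$, both $\psi$ and $z\cdot\nabla\psi$ are at least $c|z|^6$. Also $J_*\ge0$ and $z\cdot\nabla J_*\ge0$. Outside this cube $\psi$ is bounded below, and $\Delta\psi<0$ at each of its critical points. By compactness we may fix $A$ so large that
$$0\text{ is the only global minimizer of }f_*,\text{ and }\Delta f_*<0\text{ at every other critical point.}\tag{6.11}$$

For a $(d-2)\times2$ matrix $B$, let $O_B$ be the exponential of the skew map $(u,v)\mapsto(-B^{\mathsf T}v,Bu)$. Write $J=J^\circ\circ O_B$, where $J^\circ$ has no monomials $u_iv_j$. The map $(J^\circ,B)\mapsto J$ is a local diffeomorphism at $(J_*,0)$, since its derivative in $B$ supplies the missing terms $v\cdot Bu$. With $\mu=(x,J^\circ,B,\omega)$, the functions
$$F_\mu(z)=f(x+O_B^{-1}z)-f(x)$$
form a smooth family with Taylor polynomial $J^\circ$.

We choose a small radius $r_0$, then a small $\gamma$, and then let $\varepsilon$ be small. Require $|x|$, $|B|$ and $|\omega-A\psi|$ to be at most $\gamma$. Require the coefficients of $J^\circ$ to differ from those of $\varepsilon^4P(u/\varepsilon)+\frac12|v|^2$ by at most

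- $\gamma\varepsilon^2$ for the three quadratic monomials in $u$ alone,
- $\gamma\varepsilon$ for the four cubic monomials in $u$ alone,
- $\gamma$ for all other monomials.

This set of parameters has measure at least $c\varepsilon^{10}$. On it the Hessian determinant at $x$ is at least $c\varepsilon^4$, and the density $\varphi$ is bounded below. By Lemma 6.5, (6.9) follows once we show that $x$ is the unique global minimizer and that $\theta$ and $\Gamma$ obey the stated bounds.

*The minimum and the gap.* Write
$$F_\mu=\varepsilon^4P(u/\varepsilon)+\tfrac12|v|^2+\mathcal R .$$
Inspection of the monomials shows that, for $|z|\le r_0$,
$$|\mathcal R|\le C(\gamma+r_0)\big(\varepsilon^2|u|^2+|u|^4+|v|^2\big).$$
Hence $F_\mu\ge c(\varepsilon^2|u|^2+|u|^4+|v|^2)$ there. Outside this ball, (6.11) and continuity give $f-f(x)\ge c$ when $\gamma$ is small. So $x$ is the unique global minimizer.

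By Lemma 6.1 there is no other critical point within distance $c\varepsilon$ of $x$. Therefore $\Gamma\ge c\varepsilon^4$.

*The basin near $x$.* Apply the reduction theorem to $-\nabla F_\mu$. For $d=2$, omit $v$ and take $\pi_\mu$ to be the identity.

The invariant graph contains 0. Its tangent plane there is invariant under the Hessian, which is block diagonal with disjoint spectra in the two blocks. Thus $Dh_\mu(0)=0$, and so $|h_\mu|\le C|u|^2$ and $|Dh_\mu|\le C|u|$.

The remainder $\mathcal R$ has no terms $u_iv_j$. It follows that, for $|u|\le r_0$, the function $\nabla_u\mathcal R(u,h_\mu(u))$ and its derivative are bounded respectively by
$$C(\gamma+r_0)(\varepsilon+|u|)^3\qquad\text{and}\qquad C(\gamma+r_0)(\varepsilon+|u|)^2 .$$
Consequently the field
$$Y(s)=-\varepsilon^{-3}(\nabla_uF_\mu)\big(\varepsilon s,h_\mu(\varepsilon s)\big)$$
satisfies Lemma 6.6 with $R=r_0/\varepsilon$.

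Let $N=\{f<f(x)+c_3\}$. Choose $c_3$, depending on $r_0$ but not on $\gamma$ or $\varepsilon$, so small that $N$ lies in the reduction neighborhood and $|\pi_\mu|\le r_0$ on $N$. This set is forward invariant. The map $\pi_\mu$ sends the part of the basin in $N$ into the planar set of Lemma 6.6, scaled by $\varepsilon$. That part of the basin therefore has volume at most $C\varepsilon^{2-\kappa}$.

*The rest of the basin.* By (6.11) and compactness, for small $\gamma$ we have
$$\Delta f\le-c+C|\nabla f|^2\qquad\text{outside }N .$$
Along any trajectory, $\int|\nabla f|^2dt$ is at most the oscillation of $f$. The Jacobian of the flow is $\exp(-\int\Delta f\,dt)$. At a point that enters $N$ during $(j-1,j]$, the time-$j$ map thus has Jacobian at least $e^{cj-C}$. Summing over $j$ gives $\theta\le C\varepsilon^{2-\kappa}$. This proves (6.9).

*One dimension.* Take $J_*=0$, and choose $A$ large as before. Then $f_*$ has a unique global minimum at 0, with sixth Taylor coefficient $\lambda>0$. Put
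$$P(s)=s^2\big((s^2-1)^2+\tfrac1{10}\big).$$
This polynomial satisfies $P\ge c(s^2+s^6)$ and $P'(0.8)<0$.

Let $|x|$ and $|\omega-A\psi|$ be at most $\gamma$. For $2\le j\le5$, let the coefficient of $z^j$ in $J$ lie within $\gamma\varepsilon^{6-j}$ of the corresponding coefficient of $\lambda\varepsilon^6P(z/\varepsilon)$. Again the parameter set has measure at least $c\varepsilon^{10}$, and the Hessian is at least $c\varepsilon^4$.

For $|z|\le r_0$ we have
$$\big|f(x+z)-f(x)-\lambda\varepsilon^6P(z/\varepsilon)\big|\le C(\gamma+r_0)(\varepsilon^4z^2+z^6),$$
so $x$ is the unique global minimizer, as above. On $|s|\le1$, the function $\varepsilon^{-6}(f(x+\varepsilon s)-f(x))$ is within $C(\gamma+\varepsilon)$ of $\lambda P$ in $C^2$. There is therefore no other critical point within $c\varepsilon$ of $x$, and $\Gamma\ge c\varepsilon^6$. Finally, the flow points away from $x$ at $x\pm0.8\varepsilon$, so $\theta\le2\varepsilon$. Lemma 6.5 gives (6.10). $\square$
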